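# Active Membership Inference with Frozen Weights: The Critical Batch Size of Bias-Only Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable active membership inference attacks in Federated Learning work by overwriting weight matrices. In bias-only fine-tuning, the server can neither change those matrices nor see their gradients. We determine what such a server can still learn from a ReLU network in one round.

On unprotected data, one frozen hidden neuron generically gives perfect inference. When inputs carry noise of size $\eta\to0$, we prove that every frozen ReLU network has an integer exponent $r$: the best advantage over all adversaries tends to $1$ for batch sizes $n\ll\eta^{-r}$ and to $0$ for $n\gg\eta^{-r}$. For two generic fully connected layers on $\mathbb R^d$, the only possible exponents are $0$, $1$ and $d$. With Gaussian weights, the exponent is $1$ up to width $2.95d$ and is $d$ from width $4d$ on.

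## 1 INTRODUCTION

Federated Learning (FL) of large language models usually trains a small set of parameters and freezes the rest. Vu et al. (2024) showed that a dishonest server can still run active membership inference (AMI) in this setting. Their main attack rewrites two fully connected (FC) layers so that one neuron computes $\max\{\tau-\|x-T\|_1,0\}$, where $T$ is the target. That neuron's gradient reveals whether $T$ is in the batch.

Among the methods motivating their work is BitFit (Ben Zaken et al., 2022), which trains only biases. Neither of their attacks applies to it, since both need crafted weight matrices. This raises a question: *how much of the FC attack survives when its two weight matrices are frozen and chosen by someone else?*

The answer depends on whether the data are noisy. Our contributions are the following.

- Without noise, the attack survives. One hidden neuron and one target-dependent bias give advantage $1$ in time $O(d)$, under a genericity condition (Theorem 1). The attack of Vu et al. uses $2d$ crafted neurons and time $O(d^2)$.
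- With noise of size $\eta$, we find the critical batch size of every frozen ReLU network, of any depth. It is $\eta^{-r}$ for an integer $r$ that depends only on the weights (Theorem 2). The impossibility half holds against all adversaries.
- For two generic FC layers, no exponent strictly between $1$ and $d$ occurs (Theorem 3).
- For Gaussian weights, $r=1$ at widths up to $2.95d$. At the standard transformer width $4d$, we have $r=d$, the same exponent as for crafted weights. If the second layer is negative, as in Vu et al., the jump occurs sharply at width $2d$ (Theorem 4).

**Organization.** Sect. 2 reviews earlier work and fixes notation, and Sect. 3 defines the games. Sect. 4 gives the attacks and the matching impossibility result. Sect. 5 computes the exponent, and Sect. 6 concludes. The longer proofs are in the appendix.

## 2 BACKGROUND, RELATED WORKS, AND NOTATIONS

**Active membership inference.** Nasr et al. (2019) introduced AMI in FL. One-round attacks were given by Pichler et al. (2022), who also use an $L_1$ neuron, and by Nguyen et al. (2023) and Vu et al. (2024). All of them set weights. The closest theory for protected data is due to Nguyen et al. (2025). They lower bound the advantage of the attacks of Vu et al. under $\varepsilon$-local differential privacy, and give the upper bound $(e^\varepsilon-1)/(e^\varepsilon+1)$. That upper bound does not decrease with the batch size.

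**Related works.** Neurons that trap single inputs appear in Boenisch et al. (2023). Isolating inputs between parallel hyperplanes is an idea of Fowl et al. (2022), developed by Diana et al. (2025) and Shi et al. (2026). These attacks use crafted parallel rows or a custom activation. The bias manipulations of Shariati and Alambardar Meybodi (2026) and the passive attack of Deng et al. (2026) read weight gradients. Leemann et al. (2023) quantify how a batch masks one gradient at given parameters. We use the same masking principle, but need it uniformly over parameters chosen after the target is known.

Bounded decision regions with free weights are studied by Beise et al. (2018) and Lee and Ye (2023), and the expressivity of learned biases by Williams et al. (2025). To our knowledge, the optimal advantage of a bias-only server has not been studied.

**Notations.** Let $Q(x,\rho)=x+[-\rho,\rho]^d$. A *frozen network* has $p$ neurons $h_i=\mathrm{ReLU}(z_i)$, where $z_i$ is a trainable bias $\theta_i$ plus a fixed linear function of $x\in\mathbb R^d$ and $h_1,\dots,h_{i-1}$. Its output $y\in\mathbb R^k$ is a fixed linear function of $(x,h)$.

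The *pattern* of $x$ is $\sigma(x)=(\mathbf 1[z_i>0])_{i\le p}$. The *cell* $\mathcal C_\sigma(\theta)$ is the set of inputs with pattern $\sigma$. With $\mathrm{ReLU}'(0)=0$, the matrix $(\partial y/\partial\theta)^\top\in\mathbb R^{p\times k}$ depends only on the pattern. We call it $J_\sigma$ and assume that some $J_\sigma\neq0$. Three facts follow directly from the definition.

- **(F1)** Each cell is given by strict and weak inequalities that are linear and homogeneous in $(x,\theta)$.
- **(F2)** Every translate or positive dilate of the partition into cells is realized by another bias vector.
- **(F3)** On a bounded set, any neurons can be forced to be active or inactive by choosing their biases in order.

## 3 THE THREAT MODEL

### 3.1 The Bias-Only AMI Security Game

We use the game of Vu et al. (2024) and, as they do, identify a record with its embedding. The client draws $n$ distinct records $X_1,\dots,X_n$. A fair bit $\mathsf s$ decides whether $T$ is a uniformly chosen one of them ($\mathsf s=1$) or a fresh record ($\mathsf s=0$).

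The server knows the frozen network and $T$, and chooses only $\theta$. The client trains on inputs $x_t$ and returns
$$\dot\theta=\sum_{t=1}^n J_{\sigma(x_t)}e_t,$$
where $e_t\in\mathbb R^k$ is the gradient of the $t$-th loss with respect to $y$. The server outputs a guess $\mathsf s'$, and its advantage is $2\Pr[\mathsf s'=\mathsf s]-1$. For unprotected data, $x_t=X_t$.

### 3.2 The Game for Protected Data

For protected data, $x_t=X_t+\eta U_t$, where the $U_t$ are independent copies of a noise vector $U$. We make three assumptions.

- **(A1)** The data density lies between two positive constants on a bounded open set $\Omega$ and vanishes elsewhere.
- **(A2)** $U$ has a bounded density and $\mathbb E\|U\|^d<\infty$.
- **(A3)** $e_t=\psi(X_t,x_t,\theta)+\xi_t$, where $\|\psi\|\le B(1+\|x_t\|)$ for a constant $B$. The $\xi_t\sim\mathcal N(0,s^2I_k)$, with $s>0$, are independent of each other and of everything else.

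Assumption (A2) covers Gaussian and Laplace noise. Assumption (A3) models Gaussian noise on bounded labels. It holds for the linear loss, and for the squared loss when the biases range over a bounded set.

We write $\mathbf{Adv}^*(n,\eta)$ for the supremum of the advantage over all servers. They may be randomized and computationally unbounded, and they know all the distributions.

## 4 ACTIVE MEMBERSHIP INFERENCE ATTACKS

### 4.1 Slab-based adversary

Consider the two FC layers attacked by Vu et al.:
$$y=\mathrm{ReLU}\big(A\,\mathrm{ReLU}(Wx+b)+c\big).\tag{1}$$
Here $W\in\mathbb R^{m\times d}$, with rows $w_l$, and $A\in\mathbb R^{k\times m}$ are frozen, and $\theta=(b,c)$.

The adversary $\mathcal A_{\mathsf{Slab}}$ picks $i,j$ with $A_{ji}<0$ and $w_i\ne0$. It switches off every neuron except hidden neuron $i$ and output neuron $j$, using biases that do not depend on $T$. It then sets
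$$b_i=\tau-w_i\cdot T,\qquad c_j=2\tau|A_{ji}|,$$
and guesses $1$ if the gradient of $b_i$ is nonzero.

**Attack strategy.** The gradient of $b_i$ passes through two gates. The first is open when $z_i>0$ and the second when $z_i<2\tau$. Hence
$$\dot\theta(b_i)=A_{ji}\sum_t e_{t,j}\,\mathbf 1\big[\,|w_i\cdot(x_t-T)|<\tau\,\big].\tag{2}$$
No neuron isolates the target, but this gradient does.

**Attack advantage.** Take $\tau$ below the smallest gap between the values $w_i\cdot X$ on the public dictionary. Then only $T$ can contribute to (2), which proves the following.

**Theorem 1.** *Let the data be unprotected and drawn from a finite dictionary. Suppose that $A_{ji}<0$, that $X\mapsto w_i\cdot X$ is injective on the dictionary, and that the target's loss gradient has nonzero $j$-th coordinate. Then $\mathcal A_{\mathsf{Slab}}$ has advantage $1$ for every batch size. After a target-independent setup, it runs in time $O(d)$.*

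Injectivity holds for every $w_i$ outside finitely many hyperplanes. The attack of Vu et al. also needs a nonzero loss gradient.

### 4.2 Trap-based adversary

Under noise, the slab must have width of order $\eta$, so it captures about $n\eta$ other records. An $L_1$ ball captures only about $n\eta^d$. We now find the best region available in an arbitrary frozen network.

**Definition 1.** For $\lambda\in\mathbb R^p$, let $S(\theta,\lambda)=\{x:\lambda^\top J_{\sigma(x)}\neq0\}$. For $0<\eta\le1$, the pair $(\theta,\lambda)$ is an *$\eta$-trap* if $Q(0,\eta)$ lies in one cell contained in $S(\theta,\lambda)$. Its *cost* is $\mathrm{vol}(S(\theta,\lambda)\cap Q(0,1))$. Let $v(\eta)$ be the infimum of the costs.

Traps exist by (F3), and $(2\eta)^d\le v(\eta)\le2^d$.

**Lemma 1.** *For every frozen network, there are an integer $r\in\{0,\dots,d\}$ and a constant $C$ such that $C^{-1}\eta^r\le v(\eta)\le C\eta^r$ for all $\eta\in(0,1]$.* (Proof in Appx. A.1)

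We call $r$ the *exponent* of the network. The crafted weights of Vu et al. have $r=d$. By (2), the network (1) has $r\ge1$ whenever $A_{ji}<0$ and $w_i\neq0$ for some $i,j$.

**Attack strategy.** The adversary $\mathcal A_{\mathsf{Trap}}$ takes a nearly cheapest trap, scales it to the data domain and centers it at $T$. It guesses $1$ if $\lambda^\top\dot\theta\ne0$.

**Attack advantage.** This linear test attains the optimal threshold.

**Theorem 2.** *Fix a frozen network with exponent $r$, and assume (A1)–(A3). Let $\eta\to0$ and $n=n(\eta)$.*

1. *If $n\eta^r\to0$, the advantage of $\mathcal A_{\mathsf{Trap}}$ tends to $1$.*
2. *If $n\eta^r\to\infty$, then $\mathbf{Adv}^*(n,\eta)\to0$.*

(Proof in Appx. A.2)

For the second part, we show that the target's gradient almost always lies in the span of the gradients from well-populated cells. Otherwise, a linear functional separating it from that span would be a trap cheaper than Lemma 1 allows.

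## 5 THE EXPONENT OF TWO FC LAYERS

We return to (1), with $d\ge2$. Write a test vector as $\lambda=(\lambda_1,\dots,\lambda_m,\mu_1,\dots,\mu_k)$. Then
$$(\lambda^\top J_{\sigma(x)})_j=\mathbf 1[y_j>0]\,\Big(\mu_j+\sum_l\lambda_lA_{jl}\,\mathbf 1[w_l\cdot x+b_l>0]\Big).\tag{3}$$

**Definition 2.** The pair $(W,A)$ is *generic* if, for every row $a$ of $A$ and all $I,Z\subseteq[m]$ with $|Z|\le d-1$ and $I\not\subseteq Z$,
$$\sum_{l\in I}a_lw_l\notin\mathrm{span}\{w_l:l\in Z\}.$$

In particular, $A$ has no zero entries and any set of at most $d$ rows of $W$ is independent. For each $A$ without zero entries, almost every $W$ makes the pair generic.

**Definition 3.** Choose a row $a$ of $A$, disjoint sets $K,O\subseteq[m]$, and real numbers $c,\mu$ and $b_l,\gamma_l$ for $l\in K$. Put
$$f(x)=c+\sum_{l\in O}a_l\,w_l\cdot x+\sum_{l\in K}a_l\,\mathrm{ReLU}(w_l\cdot x+b_l),\qquad g(I)=\mu+\sum_{l\in I}\gamma_l .$$
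For $I\subseteq K$, the *piece* $P_I$ is the set where $f>0$ and where $w_l\cdot x+b_l$ is positive for $l\in I$ and negative for $l\in K\setminus I$. These data form a *bounded trap* if $\bigcup_{g(I)\ne0}P_I$ is nonempty and bounded.

**Lemma 2.** *Let $(W,A)$ be generic. If a bounded trap exists, then $r=d$. If $r\ge2$, a bounded trap exists.* (Proof in Appx. B.1)

Cells that are thin in exactly $q$ directions, for $1<q<d$, do exist. However, the bracket in (3) is affine in the hidden pattern. A test that sees such a cell therefore also sees a slab or something larger.

**Lemma 3.** *Let $(W,A)$ be generic and admit a bounded trap. Then there are a row $a$, an index $i$ and a nonzero $t\in[0,1]^{[m]\setminus\{i\}}$ such that*
$$\sum_{l\ne i}t_la_lw_l\in\mathbb Rw_i,\qquad t_l\in\{0,1\}\ \text{ whenever }a_l>0.\tag{4}$$
(Proof in Appx. B.2)

**Theorem 3.** *For generic $(W,A)$, the exponent is $0$, $1$ or $d$. It equals $d$ exactly when a bounded trap exists. It is at least $1$ if $A$ has a negative entry, and at most $1$ if every row of $A$ has at most $d-2$ negative entries.*

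*Proof.* Lemma 2 and (2) give everything but the last claim. For that claim, suppose (4) holds. Put $I=\{l:t_l=1\}$ and $Z=\{i\}\cup\{l:0<t_l<1\}$, so that $|Z|\le d-1$. If $I\neq\emptyset$, then (4) contradicts Definition 2. If $I=\emptyset$, it contradicts the independence of the rows in $Z$. Lemmas 2 and 3 now give $r\le1$. ∎

For random weights, (4) is a random linear system with both binary and continuous unknowns. Analyzing it locates the jump.

**Theorem 4.** *Let $d\to\infty$ with $\log k=o(d)$, and let $W$ have independent standard Gaussian entries. The following hold with probability tending to $1$.*

1. *Let $A$ be an independent standard Gaussian matrix, with $k\to\infty$. Then $r=1$ if $m\le2.95d$, and $r=d$ if $m\ge4d$.*
2. *Let $A$ be deterministic with only negative entries, and fix $\epsilon>0$. Then $r=1$ if $m\le(2-\epsilon)d$, and $r=d$ if $m\ge(2+\epsilon)d$.*

(Proof in Appx. B.3)

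Part 2 includes the all-$(-1)$ output row of Vu et al. Their crafted first layer of width $2d$ can thus be replaced by a frozen Gaussian layer of width $(2+\epsilon)d$ without changing the exponent. At width $(2-\epsilon)d$, the critical batch size drops from $\eta^{-d}$ to $\eta^{-1}$.

**Remark 1. Other depths.** One layer $y=\mathrm{ReLU}(Wx+b)$ has $r=0$, because the set $S$ of any trap contains a half-space that includes the origin.

Three Gaussian layers of widths $m,m,k$ realize intermediate exponents. Keep $d'=\min\{d,\lfloor m/4\rfloor\}$ first-layer neurons active, switch off the others, and apply Theorem 4 in dimension $d'$. As $d',k\to\infty$, this gives $r\ge d'$ with probability tending to $1$. Also $r\le\min\{m,d\}$, since all cells are invariant under the kernel of the first layer.

**Remark 2. Layer normalization.** Normalization removes the need for width. Let $\mathrm{LN}(x)=\Pi x/\sqrt{\|\Pi x\|^2/d+\epsilon_0}$, where $\Pi$ projects onto $\mathbf 1^\perp$. Consider one neuron $\mathrm{ReLU}(w\cdot\mathrm{LN}(x+b)+c)$ with $\Pi w\neq0$.

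Put $u=\Pi w/\|\Pi w\|$ and $b=\Delta u-T$. Let $t=u\cdot(x-T)$, and let $\rho$ be the distance from $x-T$ to $\mathrm{span}\{\mathbf 1,u\}$. For $t>-\Delta$, the preactivation is a strictly decreasing function of $(\rho^2+d\epsilon_0)/(1+t/\Delta)^2$. Choose $c$ so that the neuron fires when this quantity is below $2\tau^2+d\epsilon_0$.

On a bounded set and for large $\Delta$, the active region then lies between the cylinders $\rho\le\tau$ and $\rho\le2\tau$. The proof of Theorem 2(1) gives advantage tending to $1$ whenever $n\eta^{d-2}\to0$.

**Remark 3. Scope.** Theorem 2 concerns one round and a fixed ReLU network, and its impossibility half uses the label noise in (A3). We do not control how its constants grow with the network. An exponent of $1$ is therefore not a privacy guarantee at a given practical batch size.

## 6 CONCLUSION

Freezing the weights does not prevent perfect membership inference on unprotected data. It does determine how large a batch must be for small input noise to hide a record. That size is $\eta^{-r}$ for an integer $r$, and for two generic FC layers $r$ jumps from $1$ directly to $d$. We have located the jump sharply for a negative second layer. For a Gaussian second layer we have only placed it between $2.95d$ and $4d$, and its exact position remains open.

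# APPENDIX

Appendix A treats arbitrary frozen networks and proves Lemma 1 and Theorem 2. Appendix B treats two FC layers and proves Lemmas 2 and 3 and Theorem 4.

## A The Critical Batch Size of a Frozen Network

### A.1 Proof of Lemma 1 on the Cost of Traps

We use Minkowski's theorem (Schneider, 2014, Sect. 5.1): for nonempty compact convex sets $P_\alpha\subset\mathbb R^d$ and $t_\alpha\ge0$, the volume of $\sum_\alpha t_\alpha P_\alpha$ is a homogeneous polynomial of degree $d$ in $t$ with nonnegative coefficients. The decomposition below is a version of the type cones of McMullen (1973).

**Step 1: decomposing the parameters.** There are finitely many sets $\Sigma=\{\sigma:\lambda^\top J_\sigma\ne0\}$. Fix one, and fix $\sigma^*\in\Sigma$. Call $\omega=(\theta,\eta,R)$ *admissible* if $0<\eta\le R$ and $Q(0,\eta)\subseteq\mathcal C_{\sigma^*}(\theta)$.

For $\sigma\in\Sigma$, make all the inequalities defining $\mathcal C_\sigma(\theta)\cap Q(0,R)$ weak. This gives a polytope
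$$P_\sigma(\omega)=\{x:M_\sigma x\le N_\sigma\omega\}$$
with fixed matrices $M_\sigma,N_\sigma$. It is the closure of $\mathcal C_\sigma(\theta)\cap Q(0,R)$ whenever that set is nonempty. Each set $B$ of $d$ independent rows of $M_\sigma$ gives a candidate vertex $x_B(\omega)$, which is linear in $\omega$.

Each of the following is decided by the signs of finitely many linear forms in $\omega$:

- admissibility, by checking the vertices of $Q(0,\eta)$;
- nonemptiness of $\mathcal C_\sigma(\theta)\cap Q(0,R)$, by Fourier–Motzkin elimination;
- whether $x_B(\omega)\in P_\sigma(\omega)$.

The admissible set thus splits into finitely many relatively open polyhedral cones on which all these answers are constant. Each has the form $\Gamma=\{\sum_\alpha t_\alpha\omega_\alpha:\text{all }t_\alpha>0\}$. Here the $\omega_\alpha=(\theta_\alpha,\eta_\alpha,R_\alpha)$ generate its closure, and $0\le\eta_\alpha\le R_\alpha$.

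**Step 2: the volume polynomial.** Suppose that $\mathcal C_\sigma(\theta)\cap Q(0,R)$ is nonempty on $\Gamma$. Then, for $t>0$,
$$P_\sigma\Big(\sum t_\alpha\omega_\alpha\Big)=\sum t_\alpha P_\sigma(\omega_\alpha).$$
The inclusion $\supseteq$ follows by adding inequalities. For $\subseteq$, each vertex on the left equals $\sum t_\alpha x_B(\omega_\alpha)$ for a $B$ that is feasible throughout $\Gamma$. By continuity, $x_B(\omega_\alpha)\in P_\sigma(\omega_\alpha)$.

Sum over these $\sigma\in\Sigma$. By Minkowski's theorem, $\mathrm{vol}(S\cap Q(0,R))=V(t)$ on $\Gamma$, where $V$ is a homogeneous polynomial of degree $d$ with nonnegative coefficients.

**Step 3: the upper bound.** Call a pair of generators $(\alpha,\alpha')$ *good* if $\eta_\alpha=0<R_\alpha$ and $\eta_{\alpha'}>0$. For such a pair, let $t^*$ have $t^*_\alpha=1/R_\alpha$, $t^*_{\alpha'}=\eta/\eta_{\alpha'}$ and all other coordinates zero. Then $\pi(\eta)=V(t^*)$ is a polynomial in $\eta$ of degree at most $d$ with nonnegative coefficients.

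Add $\delta>0$ to every coordinate of $t^*$. The resulting point of $\Gamma$ has inner radius at least $\eta$ and outer radius at least $1$. Letting $\delta\to0$ gives $v(\eta)\le\pi(\eta)$, and in particular $\pi\ne0$.

Let $r$ be the largest order of vanishing of $\pi$ at $0$, over all $\Sigma,\sigma^*,\Gamma$ and all good pairs. Step 4 shows that good pairs exist. Then $r\le d$ and $v(\eta)\le C\eta^r$.

**Step 4: the lower bound.** Let $N$ bound the number of generators of each cone. Let $\eta_0$ be the least value of $\eta_\alpha/(NR_\alpha)$ over all generators with $\eta_\alpha>0$.

An $\eta$-trap with $\eta<\eta_0$ gives a point $(\theta,\eta,1)=\sum t_\alpha\omega_\alpha$ of some $\Gamma$. Choose $\alpha$ with $t_\alpha R_\alpha\ge1/N$ and $\alpha'$ with $t_{\alpha'}\eta_{\alpha'}\ge\eta/N$. If $\eta_\alpha>0$, then $\eta\ge t_\alpha\eta_\alpha\ge\eta_0$, which is false. So the pair is good, and $t\ge t^*/N$ in each coordinate. The cost is therefore
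$$V(t)\ge N^{-d}\pi(\eta)\ge C^{-1}\eta^r.$$
For $\eta\ge\eta_0$, use $v(\eta)\ge(2\eta_0)^d$. ∎

### A.2 Proof of Theorem 2 on the Optimal Advantage

By symmetry, we may take $X_2,\dots,X_n$ independent of $T$. Then $X_1=T$ if $\mathsf s=1$, and $X_1$ is independent of $T$ if $\mathsf s=0$.

**Part 1.** Choose $R$ with $\Omega+Q(0,1)\subseteq Q(T,R)$ for every $T\in\Omega$. Let $M\to\infty$ so slowly that $n(M\eta)^r\to0$. Take an $(M\eta/R)$-trap of cost $O((M\eta)^r)$. Step 3 above supplies one with bounded biases. Using (F2), dilate it by $R$ and center it at $T$.

An input $x_t$ independent of $T$ has bounded density, so
$$\Pr[x_t\in S]\le O((M\eta)^r)+\Pr[\eta\|U\|_\infty>1]=O((M\eta)^r+\eta^d).$$
With probability tending to $1$, none of these inputs contributes to $\lambda^\top\dot\theta$. If $\mathsf s=1$, then $x_1\in Q(T,M\eta)\subseteq S$ with probability tending to $1$. In that case its contribution is almost surely nonzero, by (A3).

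**Part 2.** Fix $\epsilon\in(0,1/2)$. Choose $\delta>0$ and $M$ such that the events $Q(T,2\delta)\subseteq\Omega$ and $\|U\|_\infty\le M$ each have probability at least $1-\epsilon$. Condition on such a $T$ and on the server's choice of $\theta$. The positive constants $C_i$ below do not depend on $T,\theta,n$ or $\eta$.

Take $\eta$ small enough that $M\eta\le\delta/2$. By (A1), the density of $x_2$ is bounded below on $Q(T,\delta)$.

*The target's cell is not thin.* Call $\sigma$ *typical* if
$$\Pr\big[T+\eta U\in\mathcal C_\sigma(\theta)\cap Q(T,M\eta)\big]\ge\epsilon2^{-p}.$$
The pattern of $T+\eta U$ is typical with probability at least $1-2\epsilon$. For typical $\sigma$, (A2) shows that the convex set $\mathcal C_\sigma(\theta)\cap Q(T,M\eta)$ has volume at least $C_1\eta^d$. Its diameter is $O(\eta)$, so by John's ellipsoid theorem it contains a cube $Q(x_0,C_2\eta)$.

Rescale $Q(x_0,\delta/2)\subseteq Q(T,\delta)$ to the unit cube and apply Lemma 1. For every $\lambda$ and every typical $\sigma$, this gives
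$$\lambda^\top J_\sigma\ne0\quad\Longrightarrow\quad\Pr[x_2\in S(\theta,\lambda)]\ge C_3\eta^r.\tag{5}$$

*Its gradient lies in a well-covered subspace.* Put $q=2^{-p-1}\min\{C_3,\epsilon\}\eta^r$. Call a pattern *heavy* if $x_2$ has that pattern with probability at least $q$. Let $E$ be the sum of the ranges of $J_{\sigma'}$ over heavy $\sigma'$.

If $\lambda\perp E$, then $S(\theta,\lambda)$ contains no heavy cell, so its probability is at most $2^pq<C_3\eta^r$. By (5), $\lambda^\top J_\sigma=0$ for every typical $\sigma$. Hence the range of every typical $J_\sigma$ lies in $E$.

When $\mathsf s=0$, the pattern of $x_1$ is heavy with probability at least $1-\epsilon$. So, for either value of $\mathsf s$, the vector $G_1=J_{\sigma(x_1)}e_1$ lies in $E$ with probability at least $1-2\epsilon$. Also, $\mathbb E\|G_1\|$ is bounded by (A2) and (A3).

*The other records mask it.* Let $G=\sum_{t\ge2}J_{\sigma(x_t)}e_t$. It is independent of $G_1$, and its law does not depend on $\mathsf s$. Since $nq\to\infty$, every heavy cell contains at least $nq/2$ of $x_2,\dots,x_n$ with probability $1-o(1)$, uniformly in $T$ and $\theta$.

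Condition on $(X_t,x_t)_{t\ge2}$ in this event. Then $G$ is Gaussian, and
$$\mathrm{Cov}(G)\succeq\frac{s^2nq}2\sum_{\sigma'\text{ heavy}}J_{\sigma'}J_{\sigma'}^\top\succeq C_4\,nq\,\Pi_E,$$
where $\Pi_E$ projects onto $E$. The constant is uniform because there are finitely many sets of patterns. A shift by $u\in E$ therefore changes the law of $G$ by at most $\|u\|/\sqrt{C_4nq}$ in total variation.

For both values of $\mathsf s$, the law of $\dot\theta=G+G_1$ is thus within $2\epsilon+o(1)$ of the law of $G$. Accounting for the excluded targets gives $\mathbf{Adv}^*\le5\epsilon+o(1)$. Since $\epsilon$ was arbitrary, the claim follows. ∎

## B Vulnerability of Two Frozen FC Layers

### B.1 Proof of Lemma 2 on Bounded Traps

Suppose that a bounded trap exists, using row $j$ of $A$. Translate and dilate it so that a piece with $g\neq0$ contains $Q(0,\eta)$ and the union of all such pieces has volume $O(\eta^d)$. On $Q(0,1)$, force the neurons of $O$ to be active and absorb their biases into $c_j$. Switch off the hidden neurons outside $K\cup O$ and all other output neurons.

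Take $\mu_j=\mu$ and $\lambda_l=\gamma_l/a_l$ for $l\in K$, with all other coordinates zero. By (3), this is an $\eta$-trap of cost $O(\eta^d)$. Hence $r=d$.

Now suppose $r\ge2$. Take a sequence of $\eta$-traps with $\eta\to0$ and cost $o(\eta)$.

**Step 1: reduction to Definition 3.** Pass to a subsequence on which a fixed coordinate $j$ of (3) is nonzero on $Q(0,\eta)$ and every $b_l$ converges in $[-\infty,\infty]$. Let $K$ be the set of indices with limit $0$, and $O$ the set with positive limit.

For some fixed $\rho\in(0,1)$, the neurons of $O$ are eventually active on $Q(0,\rho)$, and those outside $K\cup O$ are inactive there. On this cube, output neuron $j$ has a preactivation $f$ as in Definition 3, and the bracket in (3) is an affine function $g$.

Pass to a further subsequence on which $\mathcal I=\{I:g(I)\ne0\}$ is fixed, and the interior of $Q(0,\eta)$ lies in $P_{I^*}$ for a fixed $I^*\in\mathcal I$. We have $f(0)>0$ and
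$$\mathrm{vol}(P_I\cap Q(0,\rho))=o(\eta)\qquad(I\in\mathcal I).\tag{6}$$

**Step 2: which pieces can be unbounded.** Put $u_I=\sum_{l\in I\cup O}a_lw_l$ and
$$\mathcal R_I=\{x:\ w_l\cdot x\ge0\ (l\in I),\quad w_l\cdot x\le0\ (l\in K\setminus I),\quad u_I\cdot x\ge0\}.$$
This is the recession cone of $P_I$ whenever $P_I\ne\emptyset$, and it does not depend on the biases.

Suppose $I\in\mathcal I$ and $0\ne x\in\mathcal R_I$. Let $Z=\{l\in K:w_l\cdot x=0\}$. By genericity, $|Z|\le d-1$ and the rows in $Z$ are independent. Perturbing $x$ can thus give the products $w_l\cdot x$, $l\in Z$, any small values while keeping the other signs in $K$. We claim that
$$O=\emptyset,\qquad I\subseteq Z,\qquad a_l<0\ \text{ for all }l\in I.\tag{7}$$

If (7) fails, some perturbation $x'$ satisfies all the inequalities of $\mathcal R_I$ strictly. Indeed, there are two cases.

- If $I\cup O\not\subseteq Z$, then $u_I$ is independent of the rows in $Z$, so $u_I\cdot x'$ can be made positive as well.
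- Otherwise $O=\emptyset$, $I\subseteq Z$, and some $l\in I$ has $a_l>0$. We make $w_l\cdot x'$ much larger in magnitude than the other products in $Z$.

Scale $x'$ into the interior of $Q(0,\rho)$. On a fixed small ball around it, the active subset of $K$ is eventually $I$, and $f(z)=f(0)+u_I\cdot z+o(1)>0$. This contradicts (6) and proves (7).

**Step 3: removing those pieces.** If $\mathcal R_I=\{0\}$ for all $I\in\mathcal I$, we already have a bounded trap. Otherwise, fix $I$ and $x$ as in Step 2. Since $g$ is affine and $g(I)\ne0$, either $\emptyset\in\mathcal I$ or $\{l\}\in\mathcal I$ for some $l\in I$.

If $\emptyset\in\mathcal I$, perturb and scale $x$ so that $w_i\cdot x<0$ for all $i\in K$. For late members of the sequence with $c>0$, the set $P_\emptyset\cap Q(0,\rho)$ contains a fixed ball. By (6), eventually $c\le0$.

If $\{l\}\in\mathcal I$ with $l\in I$, arrange instead that $w_l\cdot x=0$ and $w_i\cdot x<0$ for $i\in K\setminus\{l\}$. Eventually $P_{\{l\}}\cap Q(0,\rho)$ contains the part of a fixed ball around $x$ on which $0<w_l\cdot z+b_l<c/|a_l|$. By (6), $\max\{c,0\}=o(\eta)$.

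Take a late member of the sequence and replace $c$ by $\min\{c,0\}$. Every piece satisfying (7) becomes empty, because $f\le c$ on its pattern. The other pieces indexed by $\mathcal I$ are bounded.

It remains to check that $P_{I^*}$ survives when $c>0$ was lowered. In that case $\emptyset\notin\mathcal I$, so $I^*\ne\emptyset$, and $u_{I^*}\ne0$ by genericity. The original $f$ is affine and positive on $Q(0,\eta)$, so
$$f(0)\ge\eta\|u_{I^*}\|_1>c.$$
The origin therefore stays in $P_{I^*}$, and we have a bounded trap. ∎

### B.2 Proof of Lemma 3 on the Linear Relation

Suppose that a bounded trap exists but (4) has no solution. We have $K\ne\emptyset$, since the set where an affine function is positive is empty or unbounded. Let $F$ be $f$ with $c$ and all $b_l$ set to zero. Then $F$ is positively homogeneous and $f-F$ is bounded.

We first show that every $i\in K$ has one of two types.

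- **Type I:** $F(x)>0$ for some $x\perp w_i$.
- **Type II:** $O=\emptyset$, and there is a nonzero $x\perp w_i$ such that $a_l<0$ and $w_l\cdot x<0$ for all $l\in K\setminus\{i\}$.

Let $L_+=O\cup\{l\in K\setminus\{i\}:a_l>0\}$ and $L_-=\{l\in K\setminus\{i\}:a_l<0\}$. If $L_+\ne\emptyset$, the compact convex set
$$\Big\{\sum_{l\in L_+}a_lw_l+\sum_{l\in L_-}t_la_lw_l:\ t_l\in[0,1]\Big\}$$
misses $\mathbb Rw_i$, since (4) has no solution. By separation, some $x\perp w_i$ has positive product with all its points. Take $t_l=\mathbf 1[w_l\cdot x>0]$, and use $\mathrm{ReLU}(z)\ge z$ on the positive neurons of $K$. This gives $F(x)>0$, which is Type I.

If $L_+=\emptyset$, the convex hull of $\{w_l:l\in L_-\}$ misses $\mathbb Rw_i$ for the same reason. Separation gives Type II. When $L_-$ is empty as well, any nonzero $x\perp w_i$ works.

If $i$ has Type I, move $x$ slightly within $w_i^\perp$ so that $w_l\cdot x\ne0$ for all other $l\in K$. Nearby rays on the two sides of $w_i^\perp$ show that two pieces $P_I$ and $P_{I\cup\{i\}}$, with $i\notin I$, are unbounded. So $g$ vanishes on both, and $\gamma_i=0$. If every index has Type I, this gives $g\equiv0$, which is impossible. Hence some $i$ has Type II.

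**Case 1: $c>0$.** For each $i$ of Type II, rays in its direction $x$, starting just on either side of the hyperplane $w_i\cdot z+b_i=0$, show that $P_\emptyset$ and $P_{\{i\}}$ are unbounded. So $\mu=\gamma_i=0$. Together with the Type I indices, this gives $g\equiv0$.

**Case 2: $c\le0$.** Fix $i$ of Type II. A nonempty piece needs an active neuron with positive weight, and only $i$ can be one. Thus $a_i>0$, and every nonempty piece $P_I$ has $i\in I$. No other index can then have Type II, so $\gamma_l=0$ for $l\ne i$.

A ray in direction $x$, starting where $w_i\cdot z+b_i$ is large, shows that $P_{\{i\}}$ is unbounded. Hence $\mu+\gamma_i=0$, and $g$ vanishes on every nonempty piece.

Both cases contradict the definition of a bounded trap. ∎

### B.3 Proof of Theorem 4 on Gaussian Weights

We use two published results.

- *Wendel (1962).* The probability that $N$ independent standard Gaussian vectors in $\mathbb R^d$ lie in a closed half-space through the origin is $\Pr[\mathrm{Bin}(N-1,\frac12)\le d-1]$.
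- *Gordon (1988), combined with Gaussian concentration.* Let $G$ be a $q\times N$ standard Gaussian matrix and $\mathcal T$ a set of unit vectors. Let $\omega=\mathbb E\sup_{u\in\mathcal T}h\cdot u$, where $h\sim\mathcal N(0,I_N)$. If $\omega<\sqrt{q-1}$, then $\ker G$ meets $\mathcal T$ with probability at most $\exp(-(\sqrt{q-1}-\omega)^2/2)$.

The pair $(W,A)$ is almost surely generic. With probability tending to $1$, $A$ has a negative entry, so $r\ge1$.

**Wide layers.** Let $K$ index the negative entries of a row $a$. If the $w_l$, $l\in K$, lie in no closed half-space through the origin, then
$$f(x)=1-\sum_{l\in K}|a_l|\,\mathrm{ReLU}(w_l\cdot x),\qquad g\equiv1,$$
is a bounded trap. By Wendel's formula, this has probability tending to $1$ when $(|K|-2d)/\sqrt d\to\infty$.

That condition is immediate in part 2. In part 1, fix any $L$. By the central limit theorem, each row has at least $2d+L\sqrt d$ negative entries with probability bounded away from zero. Since $k\to\infty$, some row does so with probability tending to $1$. We choose the row with the most negative entries, a choice independent of $W$.

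**Narrow layers.** By Lemmas 2 and 3 and a union bound, it suffices to show that (4) has probability $e^{-\Omega(d)}$ for a fixed row $a$ and index $i$. Adding neurons only adds solutions. We may therefore assume that the number $N$ of indices $l\ne i$ is $\lfloor2.95d\rfloor$ in part 1 and $\lfloor(2-\epsilon)d\rfloor$ in part 2.

Condition on $a$ and $w_i$. The projections of the other $w_l$ onto $w_i^\perp$ form a $(d-1)\times N$ standard Gaussian matrix $G$. A solution of (4) gives a nonzero $u\in\ker G\cap\prod_l\mathcal U_l$, where
$$\mathcal U_l=\{0,a_l\}\ \text{ if }a_l>0,\qquad \mathcal U_l=[a_l,0]\ \text{ if }a_l<0.$$
Let $Y=\sup(h\cdot u)_+/\|u\|$ over nonzero $u\in\prod_l\mathcal U_l$. By Gordon's theorem, it suffices to bound $\mathbb E_hY$ by $(1-\Omega(1))\sqrt d$, outside an exponentially unlikely set of rows $a$. This is the Gaussian width method familiar from compressed sensing (Chandrasekaran et al., 2012).

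Since $(h\cdot u)_+^2/\|u\|^2=\sup_{\kappa\ge0}(2\kappa\,h\cdot u-\kappa^2\|u\|^2)$, maximizing over each coordinate gives
$$Y^2\le\sup_{\kappa\ge0}\sum_l\varphi_\kappa(a_l,h_l),\qquad
\varphi_\kappa(a,h)=\begin{cases}(2\kappa ah-\kappa^2a^2)_+,&a>0,\\ (-h)_+^2-(-h-\kappa|a|)_+^2,&a<0.\end{cases}$$
In part 2, this gives $\mathbb EY^2\le N/2\le(1-\epsilon/2)d$, which suffices.

For part 1, let $a,h$ be independent standard Gaussian scalars. Integration in polar coordinates gives
$$\mathbb E(2\kappa|a|h-\kappa^2a^2)_+=\frac{2\kappa-\kappa^2\arctan(2/\kappa)}\pi,\qquad
\mathbb E(h-\kappa|a|)_+^2=\frac{(1+\kappa^2)\arctan(1/\kappa)-\kappa}\pi.$$
Hence $\mathbb E\varphi_\kappa=\frac14+\frac{H(\kappa)}{2\pi}$, where
$$H(\kappa)=3\kappa-\kappa^2\arctan\frac2\kappa-(1+\kappa^2)\arctan\frac1\kappa.$$
Differentiation gives $H'=2\kappa\chi$, with
$$\chi=\frac2\kappa+\frac\kappa{4+\kappa^2}-\arctan\frac2\kappa-\arctan\frac1\kappa,\qquad
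\chi'=\frac{(3\kappa^2+4)(\kappa^2-8)}{\kappa^2(1+\kappa^2)(4+\kappa^2)^2}.$$
Thus $\chi$ decreases from $+\infty$ and then increases to $0$. It has a single zero $\kappa_*$, which maximizes $H$. Since $\chi(2.1)<1.2021-0.7610-0.4444<0$, we have $\kappa_*<2.1$. Substituting $\chi(\kappa_*)=0$ yields
$$H(\kappa_*)=\frac{4\kappa_*}{4+\kappa_*^2}-\arctan\frac1{\kappa_*}<1-0.4444.$$
Consequently $\sup_\kappa\mathbb E\varphi_\kappa<0.3385$.

It remains to pass from expectations to the supremum of the sum. The function $\varphi_\kappa$ extends continuously to $\kappa\in[0,\infty]$ and lies in $[0,h^2]$. By dominated convergence and compactness, $[0,\infty]$ is covered by finitely many intervals on each of which $\mathbb E\sup_\kappa\varphi_\kappa<0.3385$. A Chernoff bound on each interval gives, for some $\zeta>0$ and all large $d$,
$$\Pr_{a,h}[Y^2>0.3386N]\le e^{-2\zeta d}.$$

By Markov's inequality, the conditional probability given $a$ is at most $e^{-\zeta d}$, except on a set of rows of probability at most $e^{-\zeta d}$. Outside that set, $Y\le\|h\|$ and the Cauchy–Schwarz inequality give
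$$\mathbb E_hY\le\sqrt{0.3386N}+o(1)\le\sqrt{0.999\,d}+o(1).$$
This is the required bound. ∎
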